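\documentclass[a4paper,abstracton]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,bm,a4wide,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\const}{\mathrm{const}}
\allowdisplaybreaks

\begin{document}

\title{Recoverable Robust Single Machine Scheduling Under Interval Uncertainty: A Single-Exponential Parameterised Algorithm and a Matching ETH Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recoverable robust single machine scheduling problem with interval uncertainty. It asks for two schedules of $n$ jobs, one for each of two vectors of processing times, that agree in at least $\Delta$ positions and minimise the combined total completion time. Bold and Goerigk solve it in time $O(n^{\Delta+1}\log n)$. We determine how far the dependence on $\Delta$ can be improved.

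We give an exact algorithm that runs in time $2^{O(\min\{\Delta,\,n-\Delta\})}|I|^{O(1)}$, where $|I|$ is the binary input length. In contrast, the recoverable assignment problem with general costs is known to be W[1]-hard in both $\Delta$ and $n-\Delta$. We then prove that, under the Exponential Time Hypothesis (ETH), no algorithm runs in time $2^{o(\Delta)}|I|^{O(1)}$ or $2^{o(n-\Delta)}|I|^{O(1)}$.
\end{abstract}

\section{Introduction}

This paper concerns the exact solution of a two-stage version of $1||\sum C_j$ that was introduced by \cite{bold2021}. Each job $j\in N=\{1,\dots,n\}$ has a first-stage processing time $p_j$ and a second-stage processing time $q_j$, both non-negative integers. A schedule is a permutation that names the job in each position. For a given $\Delta\in\{0,\dots,n\}$, the problem is
\begin{align*}
\min\ &\sum_{i=1}^n (n+1-i)\big(p_{\pi_1(i)}+q_{\pi_2(i)}\big) \tag{RecSMSP}\\
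\text{s.t. } &|\{i:\pi_1(i)=\pi_2(i)\}|\ge\Delta,\\
&\pi_1,\pi_2 \text{ permutations of } N.
\end{align*}
This is the recoverable robust model of \cite{liebchen2009} when the second-stage times lie in intervals with upper ends $q_j$, and the recovery may move at most $n-\Delta$ jobs. We write $|I|$ for the binary encoding length of an instance, and $[\,\cdot\,]$ for the 0-1 indicator of a statement.

Problems with an intersection constraint of this kind are polynomially solvable for selection \citep{kasperski2017} and for spanning trees \citep{hradovich2017}. For the assignment problem, \cite{fischer2020} prove W[1]-hardness in each of the parameters $\Delta$ and $n-\Delta$. They also give a polynomial algorithm for the case of one Monge and one anti-Monge cost matrix. This covers the instances of (RecSMSP) in which $\bm p$ and $\bm q$ are oppositely ordered. The parameterised complexity of other robust models is studied by \cite{kakimura2024} and \cite{goldberg2026}.

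The closest work is that of \cite{bold2021}. Besides a 2-approximation, they obtain two exact algorithms for (RecSMSP). One takes time $O(n^{\Delta+1}\log n)$, and the other takes time $O(n^{k^2})$ when only $k$ different processing times occur. They point out that the hardness proof of \cite{fischer2020} does not apply to scheduling costs, and they leave the complexity of the problem open. We are not aware of any published fixed-parameter algorithm or parameterised lower bound for it.

We determine the optimal dependence on $\Delta$ and on $n-\Delta$ under ETH, up to the constant in the exponent. Section~\ref{sec:prop} shows that the shared jobs can be chosen in accordance with a dominance order. Section~\ref{sec:alg} uses this to solve the problem with $2^{O(\min\{\Delta,n-\Delta\})}$ minimum cut computations. Section~\ref{sec:lb} proves the matching lower bounds. It follows that the problem is polynomially solvable when either parameter is $O(\log n)$, and that under ETH this range cannot be extended to $\omega(\log n)$. Section~\ref{sec:concl} lists some remaining questions.

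\section{Problem properties}\label{sec:prop}

Let $e_j=p_j+q_j$. We first remove ties. Number the jobs so that $q_1\ge\dots\ge q_n$, and replace $(p_j,q_j)$ by $(4n^3p_j+2j,\ 4n^3q_j+n-j)$. This multiplies the cost of each solution by $4n^3$ and adds a number between $0$ and $3n^3$, so an optimal solution of the new instance is optimal for the old one. In this section and the next we may therefore assume that each of $\bm p$, $\bm q$ and $\bm e$ has pairwise distinct entries.

For $M\subseteq N$, let $f(M)$ be the least cost of a pair of schedules in which each job of $M$ keeps its position. By \citet[Theorem~1]{bold2021}, $f(M)$ can be computed in time $O(n\log n)$. It is attained by a pair in which the jobs of $M$ appear in order of increasing $e_j$, and the other jobs appear in shortest processing time (SPT) order in each stage.

Write $j\succ j'$ if $p_j<p_{j'}$ and $q_j>q_{j'}$. For $Z\subseteq N$, a set $S\subseteq Z$ is an \emph{upper set} of $Z$ if $j\in Z$, $j'\in S$ and $j\succ j'$ imply $j\in S$. The complement in $Z$ of an upper set is a \emph{lower set} of $Z$. Let $U$ be the set of jobs whose rank in increasing $q$-order exceeds their rank in increasing $p$-order, and let $L=N\setminus U$.

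The following lemma rests on an exchange argument, in the spirit of the uncrossing used by \cite{fischer2020} for their polynomial case.

\begin{lemma}\label{lem:struct}
There is a set $M$ with $|M|=\Delta$ such that $f(M)$ is the optimal value of (RecSMSP), $M\cap U$ is a lower set of $U$, and $M\cap L$ is an upper set of $L$.
\end{lemma}

\begin{proof}
Take an optimal solution. Call a job \emph{delayed}, \emph{fixed} or \emph{advanced} if its second-stage position is later than, equal to or earlier than its first-stage position. The non-fixed jobs appear in SPT order in each stage, since otherwise swapping two of them would lower the cost and preserve feasibility.

We claim that the delayed jobs form an upper set of $N$. Let $j'$ be delayed, with positions $x<y$, and let $j\succ j'$. If $j$ is not fixed, it precedes $j'$ in the first stage and follows $j'$ in the second, so it is delayed. Suppose that $j$ is fixed at position $t$. Let $g$ be the second-stage job at $x$, and $h$ the first-stage job at $y$. Neither is fixed, so
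\[
p_j<p_{j'}<p_h \quad\text{and}\quad q_g<q_{j'}<q_j .
\]
Refill the three positions $x,y,t$, from earliest to latest, with $(j,j',h)$ in the first stage and with $(g,j',j)$ in the second. Now $j'$ is fixed instead of $j$, so the solution remains feasible. The new arrangement is the unique SPT arrangement on these positions and differs from the old one. It is therefore strictly cheaper, and this contradiction proves the claim.

Within any set $Z$ containing $j$, the $q$-rank of $j$ minus its $p$-rank equals
\[
|\{j'\in Z:j\succ j'\}|-|\{j'\in Z:j'\succ j\}|.
\]
Let $j$ be delayed. This number is positive when $Z$ is the set of non-fixed jobs, because these occupy the same positions in both stages. By the claim, enlarging $Z$ to $N$ leaves the second term unchanged. Hence $j\in U$. Symmetrically, the advanced jobs form a lower set of $N$ and lie in $L$.

The fixed jobs thus form a lower set in $U$ and an upper set in $L$. Delete maximal elements of the former, or minimal elements of the latter, until $\Delta$ jobs remain. The resulting set $M$ has the required form. The optimal solution keeps $M$ in place, and every pair of schedules that does so is feasible. Hence $f(M)$ is the optimal value.
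\end{proof}

Lemma~\ref{lem:struct} already replaces the exponent $k^2$ by a linear one, under a weaker hypothesis.

\begin{corollary}
If the first-stage processing times take at most $k$ values, where $k$ is constant, then (RecSMSP) can be solved in time $O(n^{2k}\log n)$.
\end{corollary}

\begin{proof}
After the tie-breaking above, jobs with the same original $p_j$ form a chain under $\succ$. Splitting these chains between $U$ and $L$ gives at most $2k$ chains. The set $M$ of Lemma~\ref{lem:struct} is determined by its number of jobs in each chain, and these numbers sum to $\Delta$. It suffices to evaluate $f$ on $O(n^{2k-1})$ sets.
\end{proof}

\section{A single-exponential algorithm}\label{sec:alg}

Let $\kappa=\min\{\Delta,n-\Delta\}$. The case $\kappa=0$ is solved by sorting, so we assume $\kappa\ge1$.

\begin{theorem}\label{thm:alg}
(RecSMSP) can be solved in time $216^{\kappa}|I|^{O(1)}$, using at most $(\kappa+1)216^{\kappa}$ minimum cut computations in networks with $O(\kappa n)$ nodes.
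\end{theorem}

Lemma~\ref{lem:struct} can leave $n^{\Omega(\kappa)}$ candidates for $M$. We cover them by $2^{O(\kappa)}$ families and optimise over each family in polynomial time. \cite{guillemot2014} find a pattern in a union of few monotone sequences by guessing which sequence contains each element and then solving a tractable constraint problem. We follow the same outline. However, a guess of that form would cost $\log\kappa$ bits per job here, so we use a different encoding.

Consider variables that each range over a finite totally ordered set. A \emph{monotone quantity} is an integer-valued non-decreasing function of one variable. A \emph{monotone program} has constraints $\alpha\le\beta$ between monotone quantities. It minimises a sum of arbitrary functions of single variables and of terms $-\alpha\beta$, where $\alpha$ and $\beta$ are monotone quantities. Equations and strict inequalities can be expressed in this form. The next fact is standard \citep{picard1975,cohen2004,schlesinger2006}.

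\begin{lemma}\label{lem:cut}
A monotone program can be solved, or found infeasible, by one minimum cut computation. The network has a source, a sink and one node for each value of each variable.
\end{lemma}

\begin{proof}
Encode a variable $y$ by the bits $z_{y,a}=[y\ge a]$. A constraint $\alpha(y)\le\beta(y')$ says that, for each $a$, $y\ge a$ implies $\beta(y')\ge\alpha(a)$. Thus the constraints, and the validity of the encoding, amount to inequalities $z\le z'$ and to fixing some bits. Every function of $y$ is affine in its bits, with non-negative coefficients if it is non-decreasing. Since $-zz'=-z+z(1-z')$, the objective is affine plus terms $wz(1-z')$ with $w\ge0$. Up to a constant this is a directed cut function, and the constraints are arcs of infinite capacity.
\end{proof}

We next identify suitable ordered domains. For $Z\subseteq N$, a \emph{quadrant} of $Z$ is a set of the form $\{j\in Z:p_j\le x,\ q_j\ge y\}$. Let $\cQ_h$ be the family of quadrants with exactly $h$ jobs. The \emph{profile} of a set of jobs consists of three vectors: its $p$-values, its $q$-values and its $e$-values, each sorted increasingly.

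\begin{lemma}\label{lem:quad}
For $h\ge1$, the family $\cQ_h$ has at most $n$ members and can be totally ordered so that every entry of the profile is non-decreasing. Deleting the job of largest $p$-value is a non-decreasing map from $\cQ_h$ to $\cQ_{h-1}$, and so is deleting the job of smallest $q$-value.
\end{lemma}

\begin{proof}
Describe a quadrant by its largest $p$-value $x$ and its smallest $q$-value $y$. Distinct $O,O'\in\cQ_h$ are not nested, so after exchanging their names we have $x<x'$ and $y<y'$. We order $\cQ_h$ by $x$, which also gives $|\cQ_h|\le n$. If $j\in O\setminus O'$ and $j'\in O'\setminus O$, then $p_j\le x<p_{j'}$ and $q_j<y'\le q_{j'}$. Hence $O'$ arises from $O$ by replacing some jobs with jobs that are larger in $p$, $q$ and $e$. This proves the first statement.

Each deletion yields a quadrant. The first preserves the componentwise order of the sorted $p$-vectors, and the second preserves that of the sorted $q$-vectors. Either vector determines the set, so the images cannot be in strictly reversed order.
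\end{proof}

The key step is that a word of linear length suffices to place an upper set in a monotone program.

\begin{lemma}\label{lem:sweep}
Given $Z\subseteq N$ and $m\le|Z|$, one can list at most $27^m$ constraint systems of monotone programs, each in polynomial time, with the following properties.
\begin{enumerate}
\item[(a)] Each system has $3m+1$ variables with at most $n$ values each, and $3m$ designated monotone quantities.
\item[(b)] In every feasible solution, these quantities are the profile of an $m$-element subset of $Z$.
\item[(c)] Every $m$-element upper set of $Z$ arises in this way from some system.
\end{enumerate}
The same holds with lower sets in place of upper sets.
\end{lemma}

\begin{proof}
Consider words containing each of the letters $\mathsf{O}$ (open), $\mathsf{M}$ (mark) and $\mathsf{C}$ (close) exactly $m$ times. Let $o_\tau,m_\tau,c_\tau$ count these letters among the first $\tau$, and require $o_\tau\ge m_\tau\ge c_\tau$ for all $\tau$. There are at most $3^{3m}$ such words. For each word, take variables $O_\tau\in\cQ_{o_\tau-c_\tau}$, $\tau=0,\dots,3m$, constrained according to the $\tau$-th letter:
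\begin{itemize}
\item[$\mathsf{O}$:] $O_{\tau-1}$ is $O_\tau$ without its job of largest $p$-value. That job is \emph{opened}.
\item[$\mathsf{M}$:] $O_{\tau-1}=O_\tau$. The job with the $(m_\tau-c_\tau)$-th smallest $e$-value in $O_\tau$ is \emph{marked}.
\item[$\mathsf{C}$:] $O_\tau$ is $O_{\tau-1}$ without its job of smallest $q$-value. That job is \emph{closed}.
\end{itemize}
The designated quantities are the $p$-values of the opened jobs, the $q$-values of the closed jobs and the $e$-values of the marked jobs. We require each of these three sequences to be strictly increasing. By Lemma~\ref{lem:quad}, all these conditions compare monotone quantities, if a quadrant is identified with its index in the order. This gives (a).

In a feasible solution, the opened jobs form a set $S$ of $m$ distinct jobs. As $O_0=\emptyset$, each $O_\tau$ is a subset of $S$. So the $m$ distinct closed jobs are exactly the jobs of $S$, and the same is true of the marked jobs. This proves (b).

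For (c), let $S$ be an upper set. Close its jobs in increasing $q$-order. Just before closing $j$, open in increasing $p$-order all unopened jobs of $S$ whose $p$-value is at most $p_j$. Whenever the set of open jobs is non-empty, it equals $\{i\in S:p_i\le x,\ q_i\ge y\}$, where $x$ is the largest $p$-value opened so far and $y$ is the smallest $q$-value not yet closed. The job $j\in S$ that caused the latest opening has $p_j\ge x$ and $q_j\le y$. Any $i\in Z$ with $p_i\le x$ and $q_i\ge y$ therefore satisfies $i=j$ or $i\succ j$, and lies in $S$. Hence the open jobs always form a quadrant of $Z$.

Mark the jobs in increasing $e$-order, marking $j$ as soon as all jobs of $S$ with $e$-value at most $e_j$ have been opened. A job that is opened after $j$ is closed exceeds $j$ in both $p$ and $q$, and so in $e$. Every job is thus marked before it is closed. When $j$ is marked at step $\tau$, the $m_\tau-1$ jobs of $S$ with smaller $e$-value have been opened, and they include all $c_\tau$ closed jobs. So $j$ has rank $m_\tau-c_\tau$ among the open jobs, as required.

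Exchanging $\bm p$ and $\bm q$ reverses $\succ$ and preserves $\bm e$, which gives the statement for lower sets.
\end{proof}

It remains to express the cost in terms of the profile.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $M$ be as in Lemma~\ref{lem:struct}. Put $S^*=M$ if $\Delta\le n-\Delta$, and $S^*=N\setminus M$ otherwise. Then $|S^*|=\kappa$, and each of $S^*\cap U$ and $S^*\cap L$ is an upper or lower set, of known kind, in $U$ or $L$.

We enumerate the size of $S^*\cap U$, one system from Lemma~\ref{lem:sweep} for each of $U$ and $L$, and the way in which the two profiles interleave in each of $p$, $q$ and $e$. There are at most $(\kappa+1)\cdot27^\kappa\cdot8^\kappa$ choices. The interleavings are imposed as strict inequalities. Every feasible solution then describes a set $S$ of $\kappa$ jobs, and $S^*$ occurs for some choice. The entries $p^{(l)},q^{(l)},e^{(l)}$ of the profile of $S$ are monotone quantities, and so are their ranks in $\bm p,\bm q,\bm e$. We add variables $t_1<\dots<t_\kappa$ in $\{1,\dots,n\}$ for the positions occupied by $S$.

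Let $v_1<\dots<v_n$ be the sorted entries of one of $\bm p,\bm q,\bm e$, and let $r_1<\dots<r_\kappa$ be the ranks of $S$ in this list. Placing the remaining values in increasing order on the remaining positions costs
\begin{equation}\label{eq:rest}
T_{\bm v}=\sum_{\rho=1}^{n-\kappa}\Big(n+1-\rho-\sum_{i=1}^\kappa[t_i-i<\rho]\Big)\Big(v_\rho+\sum_{l=1}^\kappa[r_l-l<\rho]\,(v_{\rho+l}-v_{\rho+l-1})\Big).
\end{equation}
Indeed, the $\rho$-th remaining position is $\rho+\sum_i[t_i-i<\rho]$. The second factor telescopes to the $\rho$-th remaining value, because $r_l-l$ is non-decreasing in $l$. On expanding \eqref{eq:rest}, each product of two indicators has a negative coefficient. Both indicators are non-increasing, so their negatives are monotone quantities. Hence $T_{\bm v}$ is allowed in the objective of a monotone program.

We minimise
\[
\sum_{l=1}^\kappa(n+1-t_l)\,e^{(l)}+T_{\bm p}+T_{\bm q}\quad\text{if }\Delta\le n-\Delta,
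\]
and
\[
\sum_{l=1}^\kappa(n+1-t_l)\big(p^{(l)}+q^{(l)}\big)+T_{\bm e}\quad\text{otherwise}.
\]
Both are objectives of monotone programs. The first is the cost of a pair of schedules that keeps $S$ in place, and the second is the cost of a pair that keeps $N\setminus S$ in place. Thus every feasible solution of a program gives a feasible solution of (RecSMSP) with the same cost. For $S=S^*$ and suitable positions, the value is $f(M)$. Solving all programs by Lemma~\ref{lem:cut} and returning the best solution proves the theorem.
\end{proof}

\section{A matching lower bound}\label{sec:lb}

We use ETH in the following form, which is given by the sparsification lemma of \cite{ipz2001}. There is $\delta_0>0$ such that 3-SAT with $n'$ variables and $m'$ clauses cannot be decided in time $O(2^{\delta_0(n'+m')})$.

\begin{theorem}\label{thm:lb}
Assume ETH. For every $\theta\ge1$ there is $\varepsilon>0$ such that (RecSMSP) can be solved neither in time $O(2^{\varepsilon\Delta}|I|^\theta)$ nor in time $O(2^{\varepsilon(n-\Delta)}|I|^\theta)$.
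\end{theorem}

The reduction turns a formula into a constant number of covering inequalities. Each partial sum of an inequality is then stored by singling out one job from a large cluster of similar jobs. In one version this is the only job of its cluster that stays in place, and in the other it is the only one that moves. The number of clusters is linear in the size of the formula. Their size is exponential, but with an arbitrarily small rate.

\subsection{A covering problem}

A \emph{covering instance} has registers $r=1,\dots,c$ and items $j=1,\dots,\nu$. It has integer weights $a_{rj}^b$ for $b\in\{-1,1\}$ and integer demands $d_r$, all between $0$ and a given integer $D\ge1$. It is \emph{feasible} if there are signs $b_{rj}\in\{-1,1\}$ with
\[
b_{1j}\le b_{2j}\le\dots\le b_{cj}\quad\forall j,\qquad\qquad \sum_{j=1}^\nu a_{rj}^{b_{rj}}\ge d_r\quad\forall r.
\]
The next lemma is the textbook digit encoding of 3-SAT as subset sum, with the digits split into groups.

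\begin{lemma}\label{lem:cover}
Given a 3-SAT formula and an integer $g\ge1$, one can construct an equivalent covering instance with $\nu=2(n'+2m')$, $c=2g+2$ and $D=\nu+6^{\lceil\nu/g\rceil}$, in time polynomial in $\nu$ and $g$.
\end{lemma}

\begin{proof}
Take a 0-1 variable for each Boolean variable, two slack variables for each clause, and a complement for each of these. Call them $z_1,\dots,z_\nu$. Require each variable and its complement to sum to $1$, and the literals and slacks of each clause to sum to $3$. These at most $\nu$ equations are solvable if and only if the formula is satisfiable, and every solution has $\nu/2$ ones.

Split the equations into $g$ groups of at most $\lceil\nu/g\rceil$. No left-hand side can exceed $5$. Weighting the equations of a group by $1,6,6^2,\dots$ and adding them therefore gives one equivalent equation $\sum_j\alpha_jz_j=\beta$, with $0\le\beta\le\sum_j\alpha_j\le D$. Represent it by two registers, expressing
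\[
\textstyle\sum_j\alpha_jz_j\ge\beta\quad\text{and}\quad\sum_j\alpha_j(1-z_j)\ge\sum_j\alpha_j-\beta,
\]
where register $r$ reads $z_j$ as $(1+b_{rj})/2$. Add a first register for $\sum_jz_j\ge\nu/2$ and a last register for $\sum_j(1-z_j)\ge\nu/2$. Together with $b_{1j}\le\dots\le b_{cj}$, these two force all registers to use the same signs. The equivalence follows.
\end{proof}

\subsection{Tokens on a grid}

Fix a covering instance, and put $H=\nu D+1$ and $R=H+2D$. The \emph{nodes} are the pairs $u=(u_1,u_2)$ in $V=\{1,\dots,4c+2\}\times\{1,\dots,3\nu+3\}$. There are $4c\nu$ \emph{clusters}, listed in Table~\ref{tab:clusters}. A cluster $v$ has a centre $z_v\in V$, a step $\ell_v\in\mathbb{Z}^2$ and a shift $a_v$. Its \emph{$p$-node} is $z_v+\ell_v$ and its \emph{$q$-node} is $z_v-\ell_v$.

\begin{table}[htb]
\centering
\begin{tabular}{c|ccccc}
cluster & centre & step & shift & $p$-node & $q$-node\\ \hline
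$F_{rj}^b$ & $(4r,3j)$ & $(b,1)$ & $a_{rj}^b$ & $(4r+b,3j+1)$ & $(4r-b,3j-1)$\\
$G_{rj}^b$ & $(4r+b,3j+1)$ & $(-b,2)$ & $0$ & $(4r,3j+3)$ & $(4r+2b,3j-1)$
\end{tabular}
\caption{The clusters for register $r$, item $j$ and sign $b\in\{-1,1\}$.}\label{tab:clusters}
\end{table}

Thus two routes, one for each sign, lead from $(4r,3j)$ to $(4r,3j+3)$. No $q$-node is a centre or a $p$-node. The only clusters that share a $q$-node are $G_{rj}^{1}$ and $G_{r+1,j}^{-1}$, for $r<c$.

A \emph{token vector} $\bm x$ assigns a number $x_v\in X=\{0,\dots,H+D\}$ to each cluster. For a node $u$ and an integer $-R\le s\le R$, define
\[
\Phi_u(s)=\gamma_u(s)+\sum_{v:\,z_v=u}[x_v\ge s]-\sum_{v:\,z_v+\ell_v=u}[x_v-a_v\ge s]-\sum_{v:\,z_v-\ell_v=u}[x_v+a_v\ge s],
\]
where
\[
\gamma_u(s)=\begin{cases}
-[s\le0]-[s\le H+d_r] & \text{if } u=(4r,3),\\
[s\le0]+[s\le H] & \text{if } u=(4r,3\nu+3),\\
1+[s\le0] & \text{if $u$ is the $q$-node of two clusters},\\
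1 & \text{if $u$ is the $q$-node of exactly one cluster},\\
0 & \text{otherwise.}
\end{cases}
\]
At $s=-R$ all indicators equal $1$, and $\Phi_u(-R)=0$ at every node. We call $\bm x$ \emph{valid} if $\Phi_u(s)\in\{0,1\}$ for all $u$ and $s$.

\begin{lemma}\label{lem:token}
A valid token vector exists if and only if the covering instance is feasible.
\end{lemma}

\begin{proof}
For any signs, put $h_{rj}=H+d_r-\sum_{j'\le j}a_{rj'}^{b_{rj'}}$. These numbers lie between $1$ and $H+D$.

Suppose that the signs are feasible. For $b=b_{rj}$, give $F_{rj}^b$ the token $h_{r,j-1}$ and $G_{rj}^b$ the token $h_{rj}$. Set all other tokens to $0$. We check each type of node.
\begin{itemize}
\item At $(4r,3j)$ with $j\le\nu$, at $(4r+b_{rj},3j+1)$, and at nodes not used by any cluster, $\Phi_u$ vanishes.
\item At $(4r+b,3j+1)$ with $b\ne b_{rj}$, we have $\Phi_u(s)=[s\le0]-[s\le-a_{rj}^b]$.
\item At $(4r,3\nu+3)$, we have $\Phi_u(s)=[s\le H]-[s\le h_{r\nu}]$, and $h_{r\nu}\le H$.
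\item At the $q$-node of a single cluster, $\Phi_u(s)$ is $1$ minus an indicator.
\item At a shared $q$-node, $\Phi_u(s)=0$ for $s\le0$. For $s\ge1$ at most one of the two tokens counts, because $b_{rj}\le b_{r+1,j}$.
\end{itemize}
In all cases $\Phi_u(s)\in\{0,1\}$.

Conversely, let $\bm x$ be valid. We choose the signs of register $r$ in order. The inequality $\Phi_{(4r,3)}(h_{r0})\ge0$ shows that some $F_{r1}^b$ has a token of at least $h_{r0}$. Suppose that $F_{rj}^b$ has a token of at least $h_{r,j-1}$, and set $b_{rj}=b$. Then $\Phi_{(4r+b,3j+1)}(h_{rj})\ge0$ shows that $G_{rj}^b$ has a token of at least $h_{rj}$. Now use $\Phi_{(4r,3j+3)}(h_{rj})\ge0$. For $j<\nu$, it gives a cluster $F_{r,j+1}^{b'}$ with a token of at least $h_{rj}$, and we continue. For $j=\nu$, it gives $h_{r\nu}\le H$, so the demand $d_r$ is met.

Finally, if $b_{rj}=1$ and $b_{r+1,j}=-1$, then $G_{rj}^1$ and $G_{r+1,j}^{-1}$ both have positive tokens. This would give $\Phi_u(1)=-1$ at their common $q$-node. Hence $b_{rj}\le b_{r+1,j}$.
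\end{proof}

\subsection{The scheduling instance}

It is convenient to allow processing times that belong to no job. A \emph{linked instance} has $n_0$ non-negative integer values in each stage, and a set of disjoint \emph{links}, each joining a first-stage value to a second-stage value. The other values are \emph{loose}. A solution places the values of each stage on positions $1,\dots,n_0$, where position $i$ has weight $n_0+1-i$. A link is \emph{kept} if its two values have the same position. At least $\Delta$ links must be kept, where $\Delta$ is at most the number of links.

\begin{lemma}\label{lem:loose}
A linked instance with $\lambda$ loose values per stage can be converted in polynomial time into an instance of (RecSMSP) with $n_0+\lambda$ jobs and the same $\Delta$. The optimal values differ by a known constant.
\end{lemma}

\begin{proof}
Let $A$ exceed the cost of every solution. Turn a link $(p,q)$ into a job $(A+p,A+q)$, a loose first-stage value $p$ into a job $(A+p,0)$, and a loose second-stage value $q$ into a job $(0,A+q)$.

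Suppose that the $\lambda$ zeros come first in both stages. Then no job arising from a loose value keeps its position, and the cost is $An_0(n_0+1)$ plus the cost of the corresponding solution of the linked instance. Any other pair of schedules costs at least $An_0(n_0+1)+A$ and is not optimal.
\end{proof}

We build one linked instance for each $\eta\in\{1,-1\}$. The intended number of kept links per cluster is $m=1$ if $\eta=1$, and $m=|X|-1$ if $\eta=-1$. We require $\Delta_0=4c\nu m$ kept links.

\paragraph{Positions.} Let $W=16R+7$ and $n_0=W|V|$. Divide the positions into \emph{blocks} of length $W$, one for each node, in lexicographic order of the nodes. The blocks with $u_1=t$ form \emph{column} $t$, which has length $B=W(3\nu+3)$. Let $u(i)$ be the node of position $i$. Number the positions within each block by $h(i)=-8R+1,\dots,8R+7$. With $\omega(u)=Bu_1+Wu_2$, we have
\begin{equation}\label{eq:pos}
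i=\omega(u(i))+h(i)+\const.
\end{equation}

\paragraph{Values.} Give the nodes the scales
\[
\sigma_{(4r,3j)}=4^{\nu+1-j}\quad(j\le\nu+1),\qquad
\sigma_{(4r\pm1,3j\pm1)}=2\cdot4^{\nu-j},\quad
\sigma_{(4r\pm2,3j-1)}=4^{\nu-j}\quad(j\le\nu),
\]
for all choices of signs, and scale $1$ otherwise. Then the $p$-node and the $q$-node of each cluster have half the scale of its centre. Every value has a \emph{label} $(u,s)$, consisting of a node $u$ and a \emph{slot} $s\in\{-R,\dots,R\}$. The value is the positive integer
\[
K^2u_1+Ku_2+\sigma_us,\qquad\text{where } K=10\,n_0^2\,4^\nu R.
\]

\paragraph{Links.} For each cluster $v$ and each $x\in X$, create a link $(v,x)$. Its first-stage label is $(z_v+\ell_v,\,x-a_v)$ and its second-stage label is $(z_v-\ell_v,\,x+a_v)$.

\paragraph{Loose values.} The \emph{active} stage of a node is the second stage if it is a $q$-node, and the first stage otherwise. Its other stage is \emph{passive}. Every value in a link thus lies in the active stage of its node.

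If $\eta=1$, let $\beta_u(s)$ be the number of values in links with label $(u,s)$. If $\eta=-1$, let it be the number of links $(v,s)$ with $z_v=u$. In both cases $\beta_u(s)\le2$. Put $\chi(s)=[\eta=1\text{ or }s=-R]$ and
\[
\Lambda_u(s)=8(R+1-s)-\chi(s)+\eta\gamma_u(s)\quad(-R\le s\le R),\qquad \Lambda_u(R+1)=0.
\]
In the active stage of $u$, add $\Lambda_u(s)-\Lambda_u(s+1)-\beta_u(s)$ loose values with label $(u,s)$, for each slot $s$. Since $|\gamma_u|\le2$, this number is at least $8-5-2>0$. In the passive stage of $u$, add $W-mc_u$ loose values with label $(u,0)$, where $c_u\le2$ is the number of clusters centred at $u$. This number is also positive, since $m\le R$.

\paragraph{Regular solutions.} A token vector \emph{selects} $m$ links from each cluster $v$: only $(v,x_v)$ if $\eta=1$, and all but $(v,x_v)$ if $\eta=-1$. A solution is \emph{regular} for $\bm x$ if the selected links are kept, each in the block of its centre, and every other value lies in the block of its own node.

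For a given $\bm x$, the \emph{entries} of node $u$ are of two kinds:
\begin{itemize}
\item the selected links $(v,x)$ with $z_v=u$, to which we give slot $x$;
\item the active-stage values with node $u$ that are not in selected links, each with its own slot.
\end{itemize}
If no link were selected (for $\eta=1$), or all links were (for $\eta=-1$), there would be $\Lambda_u(s)$ entries with slot at least $s$. Changing the status of the links $(v,x_v)$ adds $\eta(\Phi_u(s)-\gamma_u(s))$ to this count. Hence
\begin{equation}\label{eq:tail}
|\{\text{entries of $u$ with slot}\ge s\}|=8(R+1-s)-\chi(s)+\eta\,\Phi_u(s).
\end{equation}
Taking $s=-R$ shows that each node has exactly $W$ entries. Of these, $mc_u$ are links, and the others can be paired with the $W-mc_u$ passive values. So each stage has $n_0$ values, and regular solutions exist for every $\bm x$. They are feasible, and the entries can be ordered freely within each block.

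\begin{lemma}\label{lem:regular}
Every optimal solution of the linked instance is regular for some token vector.
\end{lemma}

\begin{proof}
Let $P_i,Q_i\in V$ be the nodes of the first-stage and second-stage values at position $i$. The cost is $K^2C_1+KC_2+C_3$, where
\[
C_k=\sum_i(n_0+1-i)(P_{ik}+Q_{ik})\qquad(k=1,2)
\]
and $C_3$ collects the terms $\sigma_us$. These are integers with $|C_2|,|C_3|\le K/5$, so an optimal solution minimises $(C_1,C_2,C_3)$ lexicographically.

For $|\xi|<w/2$, define $\psi_{w,\xi}(y)=\frac w2y^2-\xi y$. This function is positive at all non-zero integers, and
\begin{equation}\label{eq:psi}
\psi_{w,\xi}(y+l)+\psi_{w,\xi}(y-l)=wl^2+2\psi_{w,\xi}(y).
\end{equation}

\emph{Step 1: columns.} Write $i=Bu_1(i)+\xi_i+\const$, where $\xi_i$ is the displacement of $i$ from the middle of its column, so that $|\xi_i|<B/2$. The sums over $i$ of $P_{i1}$, $P_{i1}^2$, $Q_{i1}$ and $Q_{i1}^2$ do not depend on the solution. Expanding the squares therefore gives
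\[
C_1=\const+\sum_i\Big(\psi_{B,\xi_i}\big(P_{i1}-u_1(i)\big)+\psi_{B,\xi_i}\big(Q_{i1}-u_1(i)\big)\Big).
\]
All steps have $|\ell_{v1}|=1$. By \eqref{eq:psi}, each kept link contributes at least $B$, so the sum is at least $B\Delta_0$. Equality holds precisely when exactly $\Delta_0$ links are kept, each lies in the column of its centre, and all other values lie in their own columns. Regular solutions attain equality, and hence so does every optimal solution.

Consider any solution attaining equality. Let $k^\pm(t)$ be its number of kept links with centre in column $t$ and $\ell_{v1}=\pm1$, minus the same number for a regular solution. Column $t$ holds $B$ values of each stage in both solutions, so
\begin{align*}
k^+(t)+k^-(t)&=k^+(t-1)+k^-(t+1),\\
k^+(t)+k^-(t)&=k^+(t+1)+k^-(t-1).
\end{align*}
As $k^\pm(t)=0$ for $t\le2$, induction gives $k^\pm\equiv0$. The column of the centre determines $\ell_{v2}$. Thus all solutions that minimise $C_1$ keep the same number of links with each step vector.

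\emph{Step 2: blocks.} Restrict attention to the solutions that minimise $C_1$. Let $\xi'_i$ be the displacement of $i$ from the middle of its block. As before,
\begin{align*}
C_2=\const&-B\sum_iu_1(i)(P_{i2}+Q_{i2})\\
&+\sum_i\Big(\psi_{W,\xi'_i}\big(P_{i2}-u_2(i)\big)+\psi_{W,\xi'_i}\big(Q_{i2}-u_2(i)\big)\Big).
\end{align*}
By Step 1, $u_1(i)(P_{i2}+Q_{i2})$ equals $P_{i1}P_{i2}+Q_{i1}Q_{i2}$, minus $2\ell_{v1}\ell_{v2}$ if position $i$ holds a kept link of cluster $v$. The first sum is therefore constant. By \eqref{eq:psi}, the second sum is at least the total of $W\ell_{v2}^2$ over the kept links, which is also constant. Regular solutions attain this bound. So in an optimal solution each kept link lies in the block of its centre, and all other values lie in their own blocks.

\emph{Step 3: clusters.} Suppose that an optimal solution keeps $m+k_v$ links of cluster $v$. Let $F=F_{rj}^b$ and $G=G_{rj}^b$. Comparing with a regular solution, the block of the $q$-node of $F$ holds $W-k_F$ second-stage values, and the block of the centre of $G$ holds $W-k_F+k_G$ first-stage values. Both numbers equal $W$, so $k_F=k_G=0$. The kept links are thus those selected by some token vector.
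\end{proof}

\begin{lemma}\label{lem:value}
One can compute, in time polynomial in $c$, $\nu$ and $D$, a number $C^*$ such that the linked instance has optimal value at most $C^*$ if and only if a valid token vector exists.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:regular} and its proof, it suffices to consider regular solutions, and these all have the same $C_1$ and $C_2$. Let $s_i$ be the slot of the entry at position $i$. The terms $\sigma_us$ of the two values at this position sum to $\sigma_{u(i)}s_i$. For a kept link this follows from the halving of the scales, and otherwise from the fact that passive values have slot $0$. By \eqref{eq:pos},
\[
C_3=\const-\sum_i\big(\omega(u(i))+h(i)\big)\sigma_{u(i)}s_i.
\]
Define $\Gamma(u,s)=\sigma_u\big(4s(s+1)+\omega(u)s\big)$. Then $\Gamma(u,0)=0$, and for each link $(v,x)$,
\[
\Gamma(z_v+\ell_v,x-a_v)+\Gamma(z_v-\ell_v,x+a_v)-\Gamma(z_v,x)=\sigma_{z_v}\big(4a_v^2-\omega(\ell_v)a_v\big).
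\]
The right-hand side does not depend on $x$. The sum of $\Gamma$ over the labels of all values is fixed, and each cluster has $m$ kept links. Hence $\sum_i\Gamma(u(i),s_i)$ is the same for all regular solutions, and
\[
C_3=\const+\sum_i\sigma_{u(i)}\big(4s_i(s_i+1)-h(i)s_i\big).
\]
Let $C^*$ be the total cost obtained when each summand is replaced by its minimum over all integers $s_i$. It can be computed from any one regular solution. An integer $s$ minimises $4s(s+1)-hs$ if and only if $8s\le h\le8(s+1)$. So a regular solution has cost at most $C^*$ if and only if
\begin{equation}\label{eq:fit}
8s_i\le h(i)\le8(s_i+1)\quad\text{for all } i.
\end{equation}

Within one block, \eqref{eq:fit} says that for each $s$ with $-R<s\le R$, the positions with $h(i)>8s$ have slot at least $s$, and those with $h(i)<8s$ have slot less than $s$. The number of entries with slot at least $s$ must then be $8(R+1-s)-1$ or $8(R+1-s)$. Conversely, if this holds for all such $s$, sorting the entries by slot gives \eqref{eq:fit}. By \eqref{eq:tail}, for either value of $\eta$, this condition is exactly $\Phi_u(s)\in\{0,1\}$.
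\end{proof}

\subsection{Completing the reduction}

\begin{lemma}\label{lem:red}
In time polynomial in $c$, $\nu$ and $D$, a covering instance can be reduced to the decision version of (RecSMSP) with $n\ge D$ and $\Delta=4c\nu$. The same holds with $n-\Delta=12c\nu$ in place of $\Delta=4c\nu$.
\end{lemma}

\begin{proof}
The linked instance has $D\le n_0=O(c\nu^2D)$, and its values have $O(\nu+\log(cD))$ bits. For $\eta=1$, the first statement follows from Lemmas~\ref{lem:token}, \ref{lem:value} and~\ref{lem:loose}.

For the second statement take $\eta=-1$. In a regular solution, the passive values of node $u$ are paired with its loose active values and with one value from each cluster that has $u$ as its $p$-node or $q$-node. We may therefore link every loose active value to a separate passive value of the same node. This leaves $4c\nu$ loose values in each stage. Let $\Delta$ be $\Delta_0$ plus the number of new links.

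A solution that keeps $\Delta$ links keeps at least $\Delta_0$ old links. In the other direction, every regular solution can be made to keep all new links by permuting the passive values within each block. These values are equal, so the cost is unaffected. The optimal value is thus unchanged. There are now $\Delta+4c\nu$ links, so $n_0=\Delta+8c\nu$. Lemma~\ref{lem:loose} gives an instance with $n=\Delta+12c\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Put $\delta=\delta_0/4$. Since $\nu\le4(n'+m')$, ETH rules out deciding 3-SAT in time $O(2^{\delta\nu})$. Let the reductions of Lemma~\ref{lem:red} run in time $O((c\nu D)^{\theta_0})$. Given $\theta$, choose a constant $g$ with $6^{\theta\theta_0/g}\le2^{\delta/3}$, and put $c=2g+2$ and $\varepsilon=\delta/(36c)$.

Lemmas~\ref{lem:cover} and~\ref{lem:red} turn a formula into an instance in which the chosen parameter is at most $12c\nu$. Both the construction time and $|I|^\theta$ are at most $2^{\delta\nu/3}\nu^{O(1)}$. Either of the algorithms in the theorem would then decide the formula in time $2^{2\delta\nu/3}\nu^{O(1)}$, a contradiction.
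\end{proof}

With $g=\nu$ the whole reduction takes polynomial time, so it also shows that (RecSMSP) is NP-hard. With constant $g$, it shows where polynomial solvability ends.

\begin{corollary}
(RecSMSP) can be solved in polynomial time on instances with $\min\{\Delta,n-\Delta\}=O(\log n)$. If ETH holds and $\varphi(n)/\log n\to\infty$, then it cannot be solved in polynomial time on the instances with $\Delta\le\varphi(n)$, nor on those with $n-\Delta\le\varphi(n)$.
\end{corollary}

\begin{proof}
The first statement follows from Theorem~\ref{thm:alg}. For the second, suppose that time $O(|I|^\theta)$ suffices, and choose $g$ as in the previous proof. The constructed instances have $n\ge D\ge6^{\nu/g}$, so their parameter is $O(\log n)$. It is therefore at most $\varphi(n)$ for all large $\nu$. This would decide 3-SAT in time $2^{\delta\nu/3}\nu^{O(1)}$.
\end{proof}

\section{Conclusions}\label{sec:concl}

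The factor $n^\Delta$ in the exact algorithm of \cite{bold2021} can be replaced by $2^{O(\min\{\Delta,n-\Delta\})}$, at the price of a larger polynomial factor. Under ETH, the exponent cannot be made sublinear in either parameter. Unless $\mathrm{FPT}=\mathrm{W[1]}$, scheduling costs therefore make the recoverable assignment problem strictly easier in both parameters.

We have not tried to optimise the base $216$, and Theorem~\ref{thm:lb} does not determine its best value. The hard instances in that theorem have far more jobs than their parameter, and their processing times are encoded in binary. The theorem thus leaves open whether time $2^{o(n)}|I|^{O(1)}$ is possible, and whether the dependence on $\Delta$ can be subexponential for unary input.

\end{document}
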